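# Exact Equivariance on Pixel Grids: All Rotations for Linear PDO-eConvs, Only Crystallographic Ones for Nonlinear CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks on square pixels can be made exactly equivariant to quarter turns, while finer rotations are handled only approximately. The usual explanation is that finer rotations do not preserve the grid. However, a rotation need not act by permuting pixels, so this does not show that exact equivariance is impossible.

In this work, we settle the question for arbitrary bounded linear actions. For linear layers there is no obstruction: a suitable $3\times3$ gradient makes every partial differential operator based equivariant convolution (PDO-eConv) exactly equivariant to all rotations, with no smoothness assumption on the image. Our main theorem shows that nonlinearity destroys this freedom. Outside an explicit degenerate class, every CNN with finite kernels determines a nonzero rational polytope that all its exact rotation symmetries must preserve. This holds for every depth, width and continuous activation, and also for invariance after global pooling. On square pixels, only multiples of $90^\circ$ remain.

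## 1. Introduction

A convolutional neural network (CNN) commutes with shifts of its input, and much work has gone into obtaining the same guarantee for rotations. Cohen & Welling (2016) achieved it for quarter turns on square pixels, and Hoogeboom et al. (2018) for sixth turns on hexagonal pixels.

Shen et al. (2020) remarked that other angles appear to be out of reach as long as equivariance is understood as in those two works, where the group permutes the grid. They therefore built equivariant layers from partial differential operators (PDOs) and discretized them. Each resulting PDO-eConv layer has equivariance error $O(h^2)$ on smooth features, where $h$ is the mesh size.

Their proviso leaves a basic question open. Equivariance only asks for some action on the inputs and some action on the outputs. A rotation could act through an invertible interpolation scheme, a product of shears, or a nonlocal operator in frequency space. The hidden layers need not carry an action at all. With this freedom, can a CNN with finite kernels be exactly equivariant to a rotation by $45^\circ$?

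The answer depends on whether the network is linear. Our contributions are the following.

- We prove a crystallographic restriction for nonlinear CNNs under arbitrary bounded invertible linear actions (Theorem 1). The only exceptions are networks whose nonlinear part splits into independent local pieces. For grayscale images and norm-preserving actions, the exceptions reduce to linear networks and, essentially, $1\times1$ networks (Theorem 2).
- We determine which irreducible groups of rotations and reflections occur on $\mathbb Z^n$. They are exactly the finite groups of rational matrices (Theorem 3).
- We show that both nonlinearity and exactness are needed for the restriction. Linear PDO-eConvs can be discretized with exact $O(n)$-equivariance (Theorem 4). Deep ReLU PDO-eConv networks can be discretized with end-to-end equivariance error $O(h^k)$ for any $k$ (Theorem 5).

## 2. Prior and Related Work

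### 2.1 Equivariant CNNs

Steerable filters (Weiler et al., 2018) and steerable PDOs (Jenner & Weiler, 2022) are exactly equivariant in the continuous domain. After discretization, exactness has been proved for symmetries of the lattice, such as the cubic group (Shen et al., 2022). For other rotations, Shen et al. (2020), Xie et al. (2021) and Tan et al. (2026) give error bounds of fixed order in $h$ under smoothness hypotheses.

The closest impossibility results are those of Wood & Shawe-Taylor (1996) and Pacini et al. (2024). They classify the finite-dimensional representations that commute with a pointwise activation. These results concern a single layer, and they allow every permutation of the pixels, including permutations that approximate a $45^\circ$ rotation. We assume only end-to-end equivariance, and we derive a restriction on the angle.

### 2.2 The Relationship between Lattices and Continuous Symmetries

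Physicists have found several ways to let rotations act on a lattice. 't Hooft (2014) fills frequency space with discs and rotates each one, and Grimmer (2022) uses band-limited fields with derivatives of infinite range. Bisio et al. (2016) obtain a deformed Lorentz symmetry of a finite-range quantum walk, because its symbol maps regions of frequency space onto a ball. Theorem 4 uses their mechanism, with real scalar filters that work in every dimension.

The principle that interactions destroy the extra symmetries of a linear theory goes back to Coleman & Mandula (1967). That distances in a periodic graph are governed by a rational polytope is due to Kotani & Sunada (2006) and Fritz (2013), and Fritz deduced that such a graph cannot be isotropic. In our setting no graph is given, and a symmetry may spread a pixel over the whole plane. The main work is to extract from the network a graph that every linear symmetry preserves.

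## 3. Mathematical Framework

### 3.1 Prior Knowledge

**Images.** Let $X$ be the space of all images $f:\mathbb Z^n\to\mathbb R^c$. Let $X_0$ be the subspace of finitely supported ones, which we also call filters. The pairing $\langle f,w\rangle=\sum_x f(x)\cdot w(x)$ identifies $X$ with the algebraic dual of $X_0$. Fix $1\le p\le\infty$ and put $\mathcal H=\ell^p\subset X$.

We write $T_af(x)=f(x-a)$, and $\delta_a$ for the unit impulse at $a$. For a function $r$ on $\mathbb R^n$, put $I_hr(x)=r(hx)$ and $\pi_Ar=r\circ A^{-1}$.

**Networks.** By a CNN we mean any map of the form
$$F(f)(x)=\varphi\big((f(x+b))_{b\in\Omega}\big),$$
where $\Omega\subset\mathbb Z^n$ is finite and $\varphi$ is a continuous function with values in $\mathbb R^m$. We subtract a constant so that $\varphi(0)=0$. This covers any depth and width, skip connections, max pooling and local attention. A network of total stride $s$ takes this form once blocks of $s^n$ pixels are regrouped into channels.

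The globally pooled network is $\bar F(f)=\sum_xF(f)(x)$. When discussing $\bar F$, we assume that $p<\infty$ and $|\varphi(y)|=O(|y|^p)$ near $0$, so that the sum converges on $\mathcal H$. For a Lipschitz network, $p=1$ always works.

**Equivariance.** A *symmetry* of $F$ is a bounded invertible linear operator $U$ on $\mathcal H$ such that
$$F(Uf)=U'F(f)\qquad\text{for all } f\in\mathcal H,\tag{1}$$
where $U'$ is some injective linear map on the span of the outputs. Symmetries of $\bar F$ are defined in the same way, and invariance is the case $U'=\mathrm{id}$. The symmetries form a group $G$ that contains the shifts.

We say that $U$ *implements* $A\in O(n)$ if at least one of the following holds.

(a) *It rotates smooth images.* We have $c=1$, and for every $r\in C_c^\infty(\mathbb R^n)$,
$$h^{n/p}\|UI_hr-I_h\pi_Ar\|_p\to0\quad\text{as }h\to0 .$$

(b) *It reads pixels from approximately the right place.* For every $\varepsilon>0$,
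$$\sup\big\{|Uf(x)|:\ \|f\|_p\le1,\ f(y)=0\text{ whenever }|y-A^{-1}x|\le\varepsilon|x|\big\}\to0\quad\text{as }|x|\to\infty .$$

Neither condition asks for a rate. Condition (a) permits nonlocal operators, and condition (b) applies also to colour images and strided networks.

**Decoupled Networks.** Let $w_1,\dots,w_k$ be filters whose shifts $T_yw_i$ are all linearly independent, and put $Wf(y)=(\langle f,T_yw_i\rangle)_{i\le k}$. Necessarily $k\le c$, because $X_0$ has rank $c$ over the ring of Laurent polynomials in the shifts. We allow $k=0$.

We call $F$, respectively $\bar F$, *decoupled* if for some such $W$,
$$F(f)(x)=(K*f)(x)+\sum_{y\in Y}\psi_y\big(Wf(x+y)\big),\qquad\text{respectively}\qquad \bar F(f)=Q(f)+\sum_y\psi\big(Wf(y)\big)\ \text{ on }X_0.\tag{2}$$
Here $K$ is a finite kernel, $Y$ is a finite set, $Q$ is a polynomial of degree at most two in the pixel values, and $\psi_y,\psi$ are continuous and vanish at $0$. Otherwise the network is *coupled*. For grayscale images, decoupled means that each nonlinear term sees one response of one fixed filter.

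For ReLU networks there is a simple test. The responses $Wf(y)$ are independent coordinates. So if $F$ is decoupled, the normal of each hyperplane across which $\varphi$ bends lies in the span of $T_yw_1,\dots,T_yw_k$ for a single $y$. When $c=1$, the network is therefore coupled as soon as two such normals are not proportional up to a shift. A single PDO-eConv layer with generic weights, followed by ReLU, is already coupled.

### 3.2 Symmetries of Nonlinear CNNs

#### 3.2.1 Under Arbitrary Linear Actions

**Theorem 1.** *Let $F$ or $\bar F$ be a coupled network. There is a convex polytope $P\neq\{0\}$ with vertices in $\mathbb Q^n$, depending only on the network, such that*
$$AP=P$$
*for every $A\in O(n)$ that is implemented by a symmetry.*

The idea is that (1) preserves the property that two images do not interact. From this property alone we recover a family of localized images and filters. They form a graph, and $P$ is the set of average velocities of long paths in that graph.

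**Proof.** We write $C$ for constants that depend only on the network.

*Step 1: Interaction between images.* Put $\Delta_vF(f)=F(f+v)-F(f)$. For $v,g\in X$, write $v\perp_x g$ if
$$\Delta_{sv}\Delta_{tg}F(f)(x)=0\qquad\text{for all } f\in X,\ s,t\in\mathbb R .$$

In the pooled case, $\Delta_u\bar F(f)$ is a finite sum when $u\in X_0$, so it makes sense for all $f\in X$. We then write $v\perp_xg$ if $\Delta_{sv}\Delta_{tg}\Delta_u\bar F(f)=0$ for all $f,s,t$ and all $u$ supported at $x$. In this case we also replace $\Omega$ by $\Omega-\Omega$.

In both cases, $v\perp g$ means that $v\perp_xg$ for every $x$. For $U\in G$ and $v,g\in\mathcal H$, we claim that
$$v\perp g\iff Uv\perp Ug.\tag{3}$$
For $F$, locality lets us test with $f\in\mathcal H$ only, and (1) gives $\Delta_{sUv}\Delta_{tUg}F(Uf)=U'\Delta_{sv}\Delta_{tg}F(f)$. For $\bar F$, the relation $v\perp g$ says that each function $\Delta_{sv}\Delta_{tg}\bar F$ is constant on $X_0$. By truncation and dominated convergence, this is the same as being constant on $\mathcal H$, and the same identity applies. This proves (3).

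The relation $\perp_x$ is symmetric. Since $\Delta_{g+g'}F(f)=\Delta_gF(f+g')+\Delta_{g'}F(f)$, the set $\{g:g\perp_xv\}$ is a linear subspace. It contains every image that vanishes on $x+\Omega$. Hence it is the annihilator of a unique space $L_x(v)$ of filters supported in $x+\Omega$. Define
$$L(v)=\sum_xL_x(v),\qquad \rho(v)=\dim L(v),\qquad M_x=\sum_vL_x(v)=T_xM_0,\qquad M=\sum_xM_x .$$

Symmetry of $\perp_x$ gives two facts: $L_x(v+v')\subset L_x(v)+L_x(v')$, and $L_x(v)=0$ exactly when $v$ annihilates $M_x$. Thus $L_x(v)$ depends only on the restriction of $v$ to $M_x$. We may therefore regard $\perp$, $L$ and $\rho$ as defined on the algebraic dual $M^*$. We have $v\perp g$ exactly when $g$ annihilates $L(v)$.

Let $\operatorname{act}(v)=\{x:L_x(v)\ne0\}$. Nonzero filters in disjoint windows $x+\Omega$ are independent, so
$$|\operatorname{act}(v)|\le|\Omega-\Omega|\,\rho(v).\tag{4}$$
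Also, $\rho(v)<\infty$ for $v\in X_0$. If $M=0$, the hypothesis of Step 7 holds with $k=0$. We assume $M\neq0$ until then.

*Step 2: Symmetries preserve $M$ and $\rho$.* For $U\in G$ and a filter $w$, let $U\cdot w$ be the functional $f\mapsto\langle U^{-1}f,w\rangle$ on $\mathcal H$. Recall that a functional vanishing on the common kernel of finitely many functionals lies in their span. So two spaces of functionals with the same annihilator are equal if one of them is finite-dimensional.

Let $\mathcal H_0=\{v\in\mathcal H:\rho(v)<\infty\}$, a subspace containing $X_0$. For $v\in\mathcal H_0$, (3) shows that $L(Uv)$ and $U\cdot L(v)$ have the same annihilator in $\mathcal H$. Therefore
$$L(Uv)=U\cdot L(v).\tag{5}$$
The spaces $L(v)$ with $v\in X_0$ span $M$. Hence $G$ preserves $\mathcal H_0$ and $M$. In particular, $U\cdot w$ is finitely supported for every $w\in M$, however nonlocal $U$ may be.

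Let $G$ act on $M^*$ by $(Uv)(U\cdot w)=v(w)$. This is compatible with its action on $\mathcal H$. For $v\in M^*$ with $\rho(v)<\infty$ and $g\in\mathcal H_0$, we have
$$\langle g,L(v)\rangle=0\iff v(L(g))=0\iff (Uv)(L(Ug))=0\iff\langle Ug,L(Uv)\rangle=0 .$$
Thus $U\cdot L(v)$ and $L(Uv)$ have the same annihilator in $\mathcal H_0$. So (5) holds for these $v$ too, and $\rho(Uv)=\rho(v)$.

*Step 3: An invariant family of localized objects.* The summation map $\bigoplus_xM_x\to M$ is a homomorphism of finitely generated modules over the Laurent polynomial ring. By Hilbert's basis theorem, its kernel is finitely generated. So there is $R\geq\operatorname{diam}\Omega$ such that every relation $\sum_xm_x=0$ with $m_x\in M_x$ is a sum of relations whose sites $x$ form sets of diameter at most $R$.

Suppose that $\rho(v)<\infty$ and that $\operatorname{act}(v)$ splits into nonempty parts $J_1,J_2$ at distance greater than $R$. Define $v_1$ to equal $v$ on $M_x$ for $x\in J_1$, and to be zero on every other $M_x$. A relation of diameter at most $R$ misses $J_1$ or $J_2$. On its terms, $v_1$ accordingly agrees with $0$ or with $v$. So $v_1$ is a well-defined element of $M^*$.

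Put $v_2=v-v_1$. The spaces $L(v_i)=\sum_{x\in J_i}L_x(v)$ are nonzero and have disjoint supports. Hence $\rho(v_1),\rho(v_2)<\rho(v)$.

Let $\rho_0$ be the largest value of $\rho$ on images supported at one pixel. Let $\mathcal V$ be the set of nonzero $v\in M^*$ with $\rho(v)\le\rho_0$ that are not sums of two elements of smaller $\rho$. Put
$$\mathcal W=\bigcup_{v\in\mathcal V}L(v)\setminus\{0\}.$$
Both sets are $G$-invariant by Step 2. By (4) and the splitting just proved, $\operatorname{act}(v)$ has diameter at most $C$ for every $v\in\mathcal V$. Hence so does the support of every $w\in\mathcal W$.

By induction on $\rho$, every one-pixel image, restricted to $M$, is a finite sum of elements of $\mathcal V$. It follows that $\mathcal V$ separates the points of $M$, and that $\mathcal W$ spans $M$.

*Step 4: The graph and its polytope.* Take $\mathcal V\sqcup\mathcal W$ as the set of nodes. Join $v\in\mathcal V$ to $w\in\mathcal W$ if $v(w)\ne0$, and join $v,v'\in\mathcal V$ if $v\not\perp v'$. Every node has a neighbour of the other kind. The graph distance $d$, which may be infinite, is $G$-invariant.

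Let the position $\operatorname{pos}(o)$ of a node be the lexicographically first site of $\operatorname{act}(o)$ or of its support. If $v(w)\neq0$ with $w\in L(v')$, or if $v\not\perp v'$, then $\operatorname{act}(v)$ meets $\operatorname{act}(v')$. So the positions of adjacent nodes differ by at most $C$.

There are infinitely many nodes at each position, but we can reduce to finitely many. The nodes of either kind at position $0$ lie in a finite-dimensional space. Choose finitely many of each kind so that their tensor squares $o\otimes o$ span the tensor squares of all such nodes. Call the set of their shifts the *skeleton*.

Suppose $o$ is adjacent to $o_1$ and $o_2$, which may coincide. Among the nodes of the same kind as $o$, the non-neighbours of $o_i$ are those lying in a certain linear subspace. Choose a linear functional $\alpha_i$ that vanishes on this subspace and not at $o$. Then $\alpha_1\otimes\alpha_2$ is nonzero on $o\otimes o$, and hence on $o'\otimes o'$ for some skeleton node $o'$. This node is adjacent to both $o_1$ and $o_2$.

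Consequently, every node has a neighbour in the skeleton. Moreover, the interior nodes of any path can be moved into the skeleton one at a time, without changing its length.

Let $N$ be the number of skeleton nodes at position $0$. Let $P$ be the convex hull of $0$ and all vectors $a/\ell$ such that $1\le\ell\le N$ and some skeleton path of length $\ell$ joins a node $o$ to $T_ao$. There are finitely many such vectors, so $P$ is a rational polytope. It has two properties.

**(P1)** If $d(o,o')\le t$, then $\operatorname{pos}(o')-\operatorname{pos}(o)$ is within distance $C$ of $tP$.

**(P2)** For each vertex $a/\ell$ of $P$, some $o\in\mathcal W$ satisfies $d(o,T_{ja}o)\le j\ell+C$ for all $j\ge1$. If $c=1$, every node $o$ satisfies this.

For (P1), it suffices to treat skeleton paths. Among any $N+1$ consecutive nodes, two are shifts of each other. Remove the piece between them and shift the rest of the path back. A removed piece of length $\ell$ has displacement in $\ell P$. Repeat until fewer than $N$ edges remain, and use the convexity of $P$.

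The first part of (P2) follows by concatenating shifts of the defining path. For the second part, let $c=1$, fix $v\in\mathcal V$, and define
$$\lambda(w)=\sum_av(T_{-a}w)\,\delta_a\qquad(w\in M).$$
This is a nonzero linear map $M\to X_0$ that commutes with shifts. Hence $w*\lambda(w')=w'*\lambda(w)$. Convolution on $X_0$ has no zero divisors, so $\lambda$ is injective.

Thus $v$ is adjacent to a shift of every $w\in\mathcal W$. So every node is within distance $2$ of a shift of any other node, and the second part follows from the first.

*Step 5: Implemented rotations preserve $P$.* Let $U\in G$ implement $A$, and let $z=a/\ell$ be a nonzero vertex of $P$. We show that $Az\in P$ in case (a), and that $A^{-1}z\in P$ in case (b). Either suffices, because an isometry of a compact set into itself is onto.

*Case (a).* Put $h=1/(j\ell)$ and $Y_j=UT_{ja}U^{-1}\in G$. The operator $U^{-1}$ is bounded, so it implements $A^{-1}$. Also $T_{ja}I_hr=I_h[r(\cdot-z)]$. Therefore
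$$h^{n/p}\big\|Y_jI_hr-I_h[r(\cdot-Az)]\big\|_p\to0\quad\text{as } j\to\infty.\tag{6}$$
By (P2) and the invariance of $d$, every node $o$ satisfies
$$d(o,Y_jo)=d(U^{-1}o,T_{ja}U^{-1}o)\le 1/h+C.\tag{7}$$

Suppose that $Az\notin P$, and let $3\varepsilon$ be its distance from $P$. Fix $w\in\mathcal W$ and a nonzero smooth function $g$ supported in the $\varepsilon$-ball about $Az$. Put $m_h=\sum_yg(hy)T_yw$.

We now read $w$ as a PDO, as in Ruthotto & Haber (2020). Since $w\ne0$, there is a least $e\geq0$ for which the polynomial $\Gamma(\xi)=\sum_bw(b)(-b\cdot\xi)^e/e!$ is nonzero. Taylor's formula gives, uniformly in $x$,
$$h^{-e}m_h(x)=g_1(hx)+O(h),\qquad g_1=\Gamma(\nabla)g .$$
Taking Fourier transforms shows that $g_1\neq0$. Choose $r=g_1(\cdot+Az)$, which is supported in the $\varepsilon$-ball about $0$. The filter $m_h$ has $O(h^{-n})$ nonzero entries. So (6) and Hölder's inequality give
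$$h^{n-e}\langle Y_jI_hr,m_h\rangle\to\int g_1^2>0.\tag{8}$$

On the other hand, write $\delta_0$ as a sum of elements of $\mathcal V$ and shift this decomposition. On $M$, the image $I_hr$ becomes a combination of nodes positioned within $\varepsilon/h+C$ of $0$. By (7) and (P1), $Y_jI_hr$ is a combination of nodes positioned within $\varepsilon/h+C$ of $P/h$.

The nodes $T_yw$ that make up $m_h$ are positioned within $\varepsilon/h+O(1)$ of $Az/h$. For small $h$, no node of the first family is adjacent to a node of the second. The pairing in (8) is then zero, a contradiction.

*Case (b).* Take $w\in\mathcal W$ as in (P2), and put $w_j=U^{-1}\cdot T_{ja}w\in\mathcal W$. Then $d(w_0,w_j)\le j\ell+C$. By (P1), the support of $w_j$ stays within bounded distance of $j\ell P$.

The functional $f\mapsto\langle f,w_j\rangle=\langle Uf,T_{ja}w\rangle$ has norm bounded below, because $U$ is invertible. This norm is attained on an image supported in the support of $w_j$. By (b), for every $\varepsilon>0$ and all large $j$, that support must come within $\varepsilon j$ of $jA^{-1}a$. Dividing by $j\ell$ gives $A^{-1}z\in P$.

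It remains to prove that the network is decoupled if $P=\{0\}$ or $M=0$.

*Step 6: If $P=\{0\}$, the interactions split.* By (P1), the positions in each connected component $\mathcal C$ form a bounded set. So shifts act freely on the components. There are finitely many orbits, since each component meets the skeleton.

Let $M_{\mathcal C}$ be the finite-dimensional span of $\mathcal W\cap\mathcal C$. Nodes in $\mathcal V\cap\mathcal C$ vanish on every other $M_{\mathcal C'}$, and $\mathcal V$ separates points. Hence $M=\bigoplus_{\mathcal C}M_{\mathcal C}$, and $\mathcal V\cap\mathcal C$ spans the dual of $M_{\mathcal C}$.

Choose one component in each orbit, and let $w_1,\dots,w_k$ be the union of bases of the corresponding spaces. Their shifts form a basis of $M$. On any $M_x$, an image agrees with a finite combination of nodes from those components $\mathcal C$ for which it is nonzero on $M_{\mathcal C}$. Nodes of $\mathcal V$ from different components satisfy $v\perp v'$. Therefore
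$$v\perp g\quad\text{whenever } Wv\text{ and }Wg\text{ have disjoint supports.}\tag{9}$$

*Step 7: The form of the network.* Assume that the shifts of $w_1,\dots,w_k$ form a basis of $M$ and that (9) holds. By independence, there is a linear map $t\mapsto v(t)$ from $\mathbb R^k$ to $X$ with $Wv(t)=t\delta_0$.

Consider $F$ first. Choose a finite set $Y$ such that $M_0$ lies in the span of the $T_yw_i$ with $y\in Y$. Write
$$f=f'+\sum_{y\in Y}T_yv\big(Wf(y)\big).$$
Then $f'$ annihilates $M_0$, and any two of the summands are related by $\perp_0$. So $F(f)(0)$ is the sum of the values of $F(\cdot)(0)$ on the summands. The term $F(f')(0)$ is additive in $f$ and depends continuously on finitely many pixels, so it is linear. This gives (2).

Now consider $\bar F$. Choose a linear map $s\mapsto u(s)\in X_0$ with $Wu(s)(0)=s$, and put $\kappa(s,t)=\Delta_{u(s)}\Delta_{v(t)}\bar F(0)$. By (9), the quantity $\Delta_{u(s)}\Delta_{v(t)}\bar F(f)$ depends on $f$ only through $s'=Wf(0)$. Evaluating at $f=v(s')$ gives
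$$\Delta_{u(s)}\Delta_{v(t)}\bar F(f)=\kappa(s,s'+t)-\kappa(s,s').\tag{10}$$
Evaluating at $f=u(s')$ instead, we obtain the cocycle identity
$$\kappa(s+s',t)-\kappa(s',t)=\kappa(s,s'+t)-\kappa(s,s').$$

Every continuous solution of this identity on $\mathbb R^k$ is a bilinear map plus $\psi(s+t)-\psi(s)-\psi(t)$ for some continuous $\psi$ (Bargmann, 1954). Here $\psi(0)=0$, since $\kappa(0,0)=0$.

Put $Q(f)=\bar F(f)-\sum_y\psi(Wf(y))$, and from now on let $\perp$ refer to $Q$. Statements (9) and (10) hold for $Q$, with a bilinear $\kappa$. So the right side of (10) does not depend on $f$, and $u(s)\perp v(t)$.

Any $u\in X_0$ differs from some $u(s)$ by an image whose response at $0$ vanishes. Hence $u\perp v(t)$, and by shifting, $u\perp T_yv(t)$ for all $y$. Any $g\in X_0$ is a finite sum of images $T_yv(t)$ plus an element of $\ker W$, so $u\perp g$.

Thus all third differences of $Q$ vanish on $X_0$. A continuous function on a finite-dimensional space with this property is a polynomial of degree at most two (Fréchet, 1909). This gives (2). $\blacksquare$

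Orthogonality of $A$ was used only to pass from an inclusion to an equality in Step 5. So the theorem holds on any lattice, by a linear change of coordinates. In case (a) it holds for every invertible $A$, because we can apply Step 5 to both $U$ and $U^{-1}$. In particular, exact scale equivariance in the sense of (a) is also impossible for a coupled network.

#### 3.2.2 Under Norm-Preserving Actions

Call a symmetry *orthogonal* if $U$ and $U'$ preserve the Euclidean norm. For such symmetries the exceptional class becomes smaller.

**Theorem 2.** *Let $c=1$ and $p\le2$. For orthogonal symmetries, the conclusion of Theorem 1 holds for every network except the following:*

- *$F$ is linear, or is a $1\times1$ network followed by a norm-preserving convolution;*
- *$\bar F$ is a polynomial of degree at most two, or $\bar F(f)=\sum_x\psi(f(x))$.*

**Proof.** If $M=0$, Step 7 gives the first alternative in each item. So only the case $M\ne0$, $P=\{0\}$ remains. Then $k=1$, and the components $\mathcal C_a$, $a\in\mathbb Z^n$, correspond to the lines $\mathbb RT_aw$. An orthogonal symmetry satisfies $U\cdot T_aw=UT_aw$, so $UT_aw=\pm T_{\tau(a)}w$ for a permutation $\tau$ of $\mathbb Z^n$.

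We define a finite symmetric set $\Sigma\subset\mathbb Z^n\setminus\{0\}$. If $w$ has at least two nonzero entries, let $\Sigma$ consist of the $a\neq 0$ with $\langle w,T_aw\rangle\ne0$. It is nonempty, since it contains the difference between the lexicographically last and first sites of $w$.

Otherwise we may take $w=\delta_0$. Let $\Sigma$ then consist of the $a\neq0$ such that, for some $s,t$,
$$\langle F(s\delta_0),F(t\delta_a)\rangle\ne0,\qquad\text{respectively}\qquad \bar F(s\delta_0+t\delta_a)\ne\bar F(s\delta_0)+\bar F(t\delta_a).$$

In every case, $\tau$ preserves the relation $a-a'\in\Sigma$. Join all nodes of $\mathcal C_a$ to all nodes of $\mathcal C_{a'}$ whenever $a-a'\in\Sigma\cup\{0\}$. The enlarged graph is invariant under orthogonal symmetries. It satisfies (P1) and (P2) with $P=\operatorname{conv}(\Sigma\cup\{0\})$. If $\Sigma$ is nonempty, Step 5 finishes the proof.

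If $\Sigma$ is empty, then $w=\delta_0$. By (2), $F(f)=\sum_aT_aF(f(a)\delta_0)$, and the terms lie in mutually orthogonal spaces. Expanding $F(s\delta_0)$ in an orthonormal basis of the span of these vectors gives the stated form. For $\bar F$, the polynomial $Q$ in (2) has no cross terms, so it can be absorbed into $\psi$. $\blacksquare$

Both kinds of exception occur. Linear layers are treated in Section 4.1. A $1\times1$ network commutes with every permutation of the pixels, and every planar rotation is within bounded distance of a permutation built from rounded shears (Paeth, 1986).

### 3.3 The Groups That Occur

**Theorem 3.** *Let $S\subset O(n)$ be a group acting irreducibly on $\mathbb R^n$. There is a coupled CNN whose symmetries implement every element of $S$ if and only if $S$ is finite and consists of rational matrices.*

**Proof.** Given such a network, $S$ permutes the vertices of $P$. They span a nonzero invariant subspace, which must be $\mathbb R^n$. So $S$ acts faithfully on a finite spanning set of rational vectors. It is therefore finite and rational.

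Conversely, let $S$ be finite and rational. Then $\Lambda=\{x\in\mathbb Z^n:Sx\subset\mathbb Z^n\}$ is an $S$-invariant sublattice of finite index. Fix coset representatives $t_i$, and let $A$ move the pixel $t_i+x$ to $t_i+Ax$ for $x\in\Lambda$. This is an action by permutations within bounded distance of the maps $A$. So the induced operators on images satisfy (a) and (b).

For an $S$-orbit $\Sigma\subset\Lambda\setminus\{0\}$, the ReLU network
$$F(f)(x)=|f(x)|+\sum_{a\in\Sigma}|f(x+a)-f(x)|$$
commutes with this action. It bends across hyperplanes with normals $\delta_0$ and $\delta_a-\delta_0$, so it is coupled. $\blacksquare$

A planar rotation that permutes finitely many nonzero vectors of $\mathbb Q^2$ is a root of unity in $\mathbb Q(i)$. On the hexagonal lattice it is a root of unity in $\mathbb Q(\sqrt{-3})$. Hence **a coupled CNN can be exactly equivariant or invariant only to multiples of $90^\circ$ on square pixels, and only to multiples of $60^\circ$ on hexagonal pixels.** The angles reached by Cohen & Welling (2016) and Hoogeboom et al. (2018) are thus optimal over all linear actions. In three dimensions the icosahedral group is excluded on every lattice, because it has elements of irrational trace.

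## 4. PDO-eConvs

Let $H(u_1,\dots,u_n;\beta)$ be a polynomial with learnable coefficients $\beta$, and let $S$ be a subgroup of $O(n)$. Shen et al. (2020) put $\chi^{(A)}=H(A^{-1}\nabla;\beta)$ and define the layers
$$\Psi[r](\cdot,A)=\chi^{(A)}r,\qquad \Phi[e](\cdot,A)=\sum_{B\in S}\chi_B^{(A)}e(\cdot,AB),\qquad A\in S.\tag{11}$$
Each $\chi_B$ has its own coefficients, and we take finitely many of them to be nonzero. We give two discretizations of (11), which show how much equivariance Theorem 1 leaves available.

### 4.1 Exactly Equivariant Linear Layers

Let $\mathbf e_j$ be the standard basis vectors. Put
$$d_jf(x)=\tfrac12\big(f(x+\mathbf e_j)-f(x-\mathbf e_j)\big),\qquad \mu_jf(x)=\tfrac12\big(f(x+\mathbf e_j)+f(x-\mathbf e_j)\big),$$
and define $D_j=h^{-1}d_j\mu_{j+1}\cdots\mu_n$. In the plane these are the stencils
$$D_1=\frac1{4h}\begin{bmatrix}-1&0&1\\0&0&0\\-1&0&1\end{bmatrix},\qquad D_2=\frac1{2h}\begin{bmatrix}0&1&0\\0&0&0\\0&-1&0\end{bmatrix}.$$

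Let $\tilde\Psi$ and $\tilde\Phi$ be the layers (11) with $\nabla$ replaced by $D=(D_1,\dots,D_n)$. They approximate $\Psi$ and $\Phi$ to second order, and a PDO of order $q$ needs a kernel of side $2q+1$.

**Theorem 4.** *There is a representation $A\mapsto U_A$ of $O(n)$ by orthogonal operators on $\ell^2(\mathbb Z^n)$, independent of $h$ and of the weights, with the following properties. Put $(U^E_{\tilde A}e)(\cdot,A)=U_{\tilde A}\,e(\cdot,\tilde A^{-1}A)$. Then*
$$\tilde\Psi\,U_{\tilde A}=U^E_{\tilde A}\,\tilde\Psi,\qquad\tilde\Phi\,U^E_{\tilde A}=U^E_{\tilde A}\,\tilde\Phi\qquad\text{for all }\tilde A\in S.\tag{12}$$
*Moreover, for every $r\in C_c^\infty(\mathbb R^n)$, uniformly in $A\in O(n)$,*
$$h^{n/2}\|U_AI_hr-I_h\pi_Ar\|_2=O(h^2).\tag{13}$$

**Proof.** On the frequency torus, $D_j$ is multiplication by $i\omega_j(\xi)/h$, where
$$\omega_j(\xi)=\sin\xi_j\prod_{l>j}\cos\xi_l,\qquad 1-\sum_{l\ge j}\omega_l^2=\prod_{l\ge j}\cos^2\xi_l .$$
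Up to a null set, the torus is the union of the $2^n$ open cubes $\pi\epsilon+(-\pi/2,\pi/2)^n$, with $\epsilon\in\{0,1\}^n$. Solving successively for $\xi_n,\dots,\xi_1$ shows that $\omega$ maps each cube diffeomorphically onto the open unit ball. Its Jacobian has absolute value $J(\xi)=\prod_l|\cos\xi_l|^l$.

Define $\theta_A$ on each cube by $\omega\circ\theta_A=A\omega$, and put
$$\widehat{U_Af}(\xi)=\Big(\frac{J(\xi)}{J(\theta_A^{-1}\xi)}\Big)^{1/2}\hat f(\theta_A^{-1}\xi).$$
By change of variables, this is a unitary representation. It preserves real images, because $\theta_A$ commutes with $\xi\mapsto-\xi$ and $J$ is even.

By construction, $U_ADU_A^{-1}=A^{-1}D$. Hence $H(A^{-1}D;\beta)=U_AH(D;\beta)U_A^{-1}$, and so
$$H(A^{-1}D;\beta)\,U_{\tilde A}=U_{\tilde A}\,H\big((\tilde A^{-1}A)^{-1}D;\beta\big).$$
Substituting this into (11) proves (12).

For (13), let $O$ be the part of the central cube where $|\omega|<\eta$, for a small fixed $\eta$. It is invariant under every $\theta_A$. By Poisson summation, the transform of $I_hr$ is $h^{-n}\hat r(\xi/h)$ on $O$ and zero elsewhere, up to an $L^2$ error smaller than any power of $h$. The same holds for $I_h\pi_Ar$, with $\hat r(A^{-1}\xi/h)$ in place of $\hat r(\xi/h)$.

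On $O$ we have $\theta_A^{-1}\xi=A^{-1}\xi+O(|\xi|^3)$, and the Jacobian factor is $1+O(|\xi|^2)$. Since $\hat r$ is a Schwartz function, the two main terms in (13) differ by at most
$$C_r\,h^{-n}\big(|\xi|^2+|\xi|^3/h\big)\big(1+|\xi|/h\big)^{-n-3}.$$
This function has $L^2$ norm $O(h^{2-n/2})$, which proves (13). $\blacksquare$

The averaging in $D_j$ matters. With plain central differences, $d_1$ has spectral radius $1$ and $(d_1+d_2)/\sqrt2$ has spectral radius $\sqrt2$. No invertible operator can conjugate one to the other. The price of exactness is that $U_A$ is in general nonlocal, and that a quarter turn no longer acts by the usual pixel permutation.

### 4.2 Approximation Error of Equivariance in Deep Networks

By Theorem 1, inserting ReLUs generically destroys (12) for non-crystallographic angles, whichever action is used. The single-layer estimate of Shen et al. (2020) does not apply either, because ReLU features are not smooth. In fact, the error of their scheme can diverge.

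To see this, take a first layer with $H=1$, then ReLU, then a layer whose only nonzero term is $B=I$ with $H=u_1^2$. Let $r(x_1,x_2)=x_1$ near the origin, and let $A$ be the rotation by $45^\circ$. With their stencils, the output for $r$ at $(0,I)$ is $1/h$. The output for $\pi_Ar$ at $(0,A)$ should be the same, but it is
$$\frac12\Big(\frac1{\sqrt2\,h}+2\cdot\frac{\sqrt2}{4h}+\frac1{\sqrt2\,h}\Big)=\frac{3\sqrt2}{4h}.$$

There is a simple remedy: interpolate only the input, and carry sub-pixel offsets as channels. The offsets lie in the integer span of the rotated unit vectors, as in the theory of quasicrystals (de Bruijn, 1981).

**Theorem 5.** *Let $S$ be finite. Let $\mathcal N$ be a network of layers (11), with biases and a Lipschitz pointwise activation, and let $q$ be the sum of the orders of its layers. For every integer $k\ge1$ and $0<h\le1$, there are an exactly $S$-equivariant network $\mathcal N_h$ on $\mathbb R^n$ and a CNN $\tilde{\mathcal N}_h$ on $\mathbb Z^n$, with the same learnable parameters, such that*
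$$\big|\tilde{\mathcal N}_h[I_h\pi_{\tilde A}r](x,A)-\mathcal N_h[r](h\tilde A^{-1}x,\tilde A^{-1}A)\big|\le Ch^k\|r\|_{C^{k+q}}\tag{14}$$
*for all $x\in\mathbb Z^n$ and $A,\tilde A\in S$. The constant, the kernel sizes and the numbers of channels do not depend on $h$. If $r$ and the activation are smooth, then $\mathcal N_h[r]=\mathcal N[r]+O(h^2)$ locally uniformly.*

The case $\tilde A=I$ says that the discrete output samples $\mathcal N_h[r]$ up to $O(h^k)$. So (14) is equivariance of order $k$, with feature maps rotated by resampling as in Shen et al. (2020).

**Proof.** Define $\mathcal N_h$ by replacing each derivative $(A^{-1}\nabla)_i$ with the difference
$$g\mapsto\frac{g(\cdot+hA\mathbf e_i)-g(\cdot-hA\mathbf e_i)}{2h}.$$
These differences transform under $S$ exactly as the derivatives do, so $\mathcal N_h$ is equivariant on all functions.

Let $Z$ be the set of sums of at most $q$ vectors $\pm A\mathbf e_i$. The output of $\mathcal N_h$ at $hx$ is a function of the values $r(hx+hz)$, $z\in Z$. Its Lipschitz constant is at most $Ch^{-q}$.

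In $\tilde{\mathcal N}_h$, store the features at $h(x+z)$ in channels indexed by $z$ modulo $\mathbb Z^n$, keeping at each stage the offsets still needed. Each difference is then a convolution with a kernel of side $3$. Compute the initial values by tensor-product Lagrange interpolation with $k+q$ nodes per axis. This is a fixed convolution, and its error is at most $Ch^{k+q}\|r\|_{C^{k+q}}$. It is the only error made, so (14) follows from the Lipschitz bound and the equivariance of $\mathcal N_h$.

Finally, each difference equals $\frac12\int_{-1}^1(A\mathbf e_i\cdot\nabla g)(\cdot+thA\mathbf e_i)\,dt$. In the smooth case, induction over the layers shows that $\mathcal N_h[r](y,A)$ is smooth in $(y,h)$, is even in $h$, and equals $\mathcal N[r](y,A)$ at $h=0$. This gives the $O(h^2)$ estimate. $\blacksquare$

For eight orientations in the plane, the offsets modulo $\mathbb Z^2$ generate a group of rank two. So $O(q^2)$ offsets suffice.

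## 5. Conclusion

We have determined when a CNN on a pixel grid can be exactly rotation equivariant, allowing any bounded invertible linear action. Linear PDO-eConvs can carry the whole orthogonal group. A coupled nonlinear network determines a rational polytope that its symmetries must preserve, and in the plane this leaves only the crystallographic angles. For other finite groups, equivariance can still hold to any prescribed order in the mesh size, at any depth.

Theorem 1 concerns the infinite grid and finite kernels. It does not cover non-invertible or nonlinear rotation procedures, and it gives no numerical lower bound on the error. Two natural next questions are whether it has a quantitative form, and whether it extends to exponentially decaying kernels.

## References

Bargmann, V. On unitary ray representations of continuous groups. *Annals of Mathematics*, 59, 1954.

Bisio, A., D'Ariano, G. M., and Perinotti, P. Special relativity in a discrete quantum universe. *Physical Review A*, 94, 2016. arXiv:1503.01017.

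Cohen, T. and Welling, M. Group equivariant convolutional networks. In *ICML*, 2016.

Coleman, S. and Mandula, J. All possible symmetries of the S matrix. *Physical Review*, 159, 1967.

de Bruijn, N. G. Algebraic theory of Penrose's non-periodic tilings of the plane. *Indagationes Mathematicae*, 1981.

Fréchet, M. Une définition fonctionnelle des polynômes. *Nouvelles Annales de Mathématiques*, 1909.

Fritz, T. Velocity polytopes of periodic graphs and a no-go theorem for digital physics. *Discrete Mathematics*, 313, 2013.

Grimmer, D. A discrete analog of general covariance, Part 1: Could the world be fundamentally set on a lattice? arXiv:2204.02276, 2022.

Hoogeboom, E., Peters, J., Cohen, T., and Welling, M. HexaConv. In *ICLR*, 2018.

Jenner, E. and Weiler, M. Steerable partial differential operators for equivariant neural networks. In *ICLR*, 2022.

Kotani, M. and Sunada, T. Large deviation and the tangent cone at infinity of a crystal lattice. *Mathematische Zeitschrift*, 254, 2006.

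Pacini, M., Dong, X., Lepri, B., and Santin, G. A characterization theorem for equivariant networks with point-wise activations. arXiv:2401.09235, 2024.

Paeth, A. A fast algorithm for general raster rotation. In *Graphics Interface*, 1986.

Ruthotto, L. and Haber, E. Deep neural networks motivated by partial differential equations. *Journal of Mathematical Imaging and Vision*, 62, 2020.

Shen, Z., He, L., Lin, Z., and Ma, J. PDO-eConvs: Partial differential operator based equivariant convolutions. In *ICML*, 2020.

Shen, Z. et al. PDO-s3DCNNs: Partial differential operator based steerable 3D CNNs. arXiv:2208.03720, 2022.

't Hooft, G. The cellular automaton interpretation of quantum mechanics. arXiv:1405.1548, 2014.

Tan, F., Yang, H., Duan, Q., Ye, K., Xie, Q., and Meng, D. Image-to-image translation framework embedded with rotation symmetry priors. arXiv:2604.12805, 2026.

Weiler, M., Hamprecht, F., and Storath, M. Learning steerable filters for rotation equivariant CNNs. In *CVPR*, 2018.

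Wood, J. and Shawe-Taylor, J. Representation theory and invariant neural networks. *Discrete Applied Mathematics*, 69, 1996.

Xie, Q., Zhao, Q., Xu, Z., and Meng, D. Fourier series expansion based filter parametrization for equivariant convolutions. arXiv:2107.14519, 2021.
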